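# Sharp minimax rates for balanced graph cuts on refining grids

Claude

*Autonomous unpublished manuscript*

**Summary.** Balanced cuts of a binned sample obey limit theorems as long as the grid is held fixed (Li, Munk and Suchan, 2024). We determine how accurately the cut value can be estimated once the grid is refined. We treat Ratio, Normalized and Cheeger Cut on a cube divided into $m=\ell^d$ cells, where $d\ge2$, $\ell$ is even and large, and neighbourhoods span a fixed number of cells. For $\beta$-Hölder densities between $1/\Lambda$ and $\Lambda$, with $\Lambda$ a large constant, the minimax relative error from $n$ observations has exact order $\min\{\sqrt{m/n},\,n^{-\beta/(2\beta+d)}\}$. The cut value is thus as hard to estimate as the whole histogram, without the logarithmic gain known for other non-smooth functionals. The fixed-grid limit law, in contrast, has spread $O(\sqrt{\ell/n})$. We further show that, however slowly the grid is refined, no estimator beats the minimax order at every fixed density. If $m=n^{o(1)}$, this failure occurs at an infinitely differentiable density.

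## 1. Introduction

The optimal value of a balanced graph cut measures how clearly a data set splits into two clusters. For neighbourhood graphs on point clouds, its consistency was studied by Arias-Castro et al. (2012), García Trillos et al. (2016) and Müller and Penrose (2020). García Trillos et al. (2022) bounded the speed of convergence for Cheeger Cut. These works analyse particular estimators and give no lower bounds for arbitrary ones. Sharp sampling bounds were recently obtained for Max-Cut (Bender and Krauthgamer, 2026; Bei and Wu, 2026), but their additive errors are informative only on dense graphs.

Li, Munk and Suchan (2024) bin the sample into $m$ cells and weight the edge between neighbouring cells by the product of their frequencies. For fixed $m$, they identify the limit law of the optimal cut value and prove consistency of a bootstrap. They leave open what happens when the resolution grows with the sample size.

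There are two reasons to hope for a strong extension. First, an optimal cut touches only about $\ell^{d-1}$ of the $\ell^d$ cells and averages the noise over them. Second, the bias caused by minimizing might be correctable. Entropy and $L^1$ distance can be estimated from $m/\log m$ observations (Valiant and Valiant, 2011; Wu and Yang, 2016; Jiao et al., 2018), and a similar gain occurs for the $L^1$ norm of a smooth function (Lepski et al., 1999). We show that neither effect improves the worst-case order of the error for graph cuts.

### 1.1. Informal statement of the main theorems

**Theorems 3.1 and 4.1 (informal).** *Consider Ratio, Normalized or Cheeger Cut on a grid with $m=\ell^d$ cells, with $d\ge2$, $\ell$ even and large, and a fixed neighbourhood radius in cell widths. Let the density lie in a sufficiently large $\beta$-Hölder class of densities bounded away from zero, where $\beta=0$ means no smoothness.*

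1. *The minimax relative error for the population cut value has order $\min\{\sqrt{m/n},\,n^{-\beta/(2\beta+d)}\}$.*
2. *Let $\ell\to\infty$ at any speed. For every estimator and every rate of smaller order, there is one fixed density at which the estimator misses that rate along a subsequence.*

Non-differentiability is known to obstruct regular estimation and the ordinary bootstrap in fixed dimension (Dümbgen, 1993; Hirano and Porter, 2012). Here we find the size of the obstruction: on a given grid and for large $n$, the minimax error exceeds the spread of the limit law by a factor of order at least $\ell^{(d-1)/2}$. To our knowledge, no minimax rate was previously known in this model.

The lower bound compares two priors with matching moments, as in Lepski et al. (1999). We match only first moments, but do so recursively over an unbounded number of scales. Composing indistinguishable distributions in this way is an idea from approximate degree and secret sharing (Bun and Thaler, 2015; Bogdanov et al., 2016). Hidden paths in a noisy lattice were studied by Arias-Castro et al. (2008). Our contribution is to realize the recursion by lattice cuts of a smooth density while losing only a constant factor over all scales together. The upper bound adapts the classical density estimates for almost minimal surfaces (Maggi, 2012, Chapter 21).

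### 1.2. Outline

Section 2 fixes the model. Section 3 states the minimax rate and describes the construction. Section 4 treats fixed densities and confidence intervals, and Section 5 discusses the restrictions. All proofs are in the Appendix.

## 2. Modelling and assumptions

Fix $d\ge2$, $r\ge1$ and $\beta\ge0$. For $\beta>0$, let $\|\cdot\|_{C^\beta}$ be the usual Hölder norm, involving derivatives up to order $\lceil\beta\rceil-1$. For $\beta=0$ it is the supremum norm, and continuity is not required. We assume the following.

- **(G1)** $X_1,\dots,X_n$ are i.i.d. with density $f\in\mathcal F^\beta$. This class consists of the densities on $D=[-\frac12,\frac12]^d$ with $\Lambda^{-1}\le f\le\Lambda$ and $\|f\|_{C^\beta}\le\Lambda$.
- **(G2)** $D$ is divided into $m=\ell^d$ congruent cubes $D_i$, with $\ell$ even. They are indexed by the set $V$ of their centres, and $i\sim j$ if $0<|i-j|\le r/\ell$.
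- **(G3)** $\Lambda\ge\Lambda_0$ and $\ell\ge\ell_0$, where $\Lambda_0$ and $\ell_0$ are large constants depending only on $d,r,\beta$.

**Definition 1.** For a positive function $F$ on $D$, put $p_i=\int_{D_i}F$. The graph $\mathcal G_F$ has weights $w_{ij}=p_ip_j\mathbb 1_{i\sim j}$ and volumes $\operatorname{vol}(S)=\sum_{i\in S,j\in V}w_{ij}$. Its cut value is
$$
\mathrm{XC}(\mathcal G_F)=\min_{\emptyset\ne S\subsetneq V}\mathrm{XC}_S,\qquad \mathrm{XC}_S=\frac{\sum_{i\in S,\,j\in S^c}w_{ij}}{\operatorname{Bal}(S,S^c)},
$$
with one of the following balancing terms.

| Cut | $\operatorname{Bal}(S,S^c)$ |
|---|---|
| Ratio Cut (RCut) | $\lvert S\rvert\,\lvert S^c\rvert$ |
| Normalized Cut (NCut) | $\operatorname{vol}(S)\operatorname{vol}(S^c)$ |
| Cheeger Cut (CCut) | $\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}$ |

The empirical graph $\mathcal G_n$ uses the observed cell frequencies in place of the $p_i$. These are the graphs of Li, Munk and Suchan (2024), with distance threshold $t=r/\ell$.

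An estimator $T$ is any measurable function of the unbinned sample. Its relative error is $\operatorname{err}_f(T)=|T/\mathrm{XC}(\mathcal G_f)-1|$. Put
$$
\varepsilon=\varepsilon_{n,m}=\min\bigl\{\sqrt{m/n},\;n^{-\beta/(2\beta+d)}\bigr\},\qquad \ell_*=\min\bigl\{\ell,\lfloor n^{1/(2\beta+d)}\rfloor\bigr\}.
$$
Then
$$
\sqrt{\ell_*^d/n}\le\varepsilon\le2^{d/2}\sqrt{\ell_*^d/n},\qquad \varepsilon\le\ell_*^{-\beta}.\tag{2.1}
$$

**Definition 2.** If $\ell_*=\ell$, let $\tilde f$ be the histogram on the cells $D_i$. Otherwise, divide $D$ into $\ell_*^d$ congruent cubes and let $\tilde f$ be the projection estimator onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$. Let $\hat f$ be $\tilde f$ truncated to $[\Lambda^{-1},\Lambda]$, and put $\widehat T=\mathrm{XC}(\mathcal G_{\hat f})$.

## 3. Main results

### 3.1. Minimax rates for graph cuts

**Theorem 3.1.** *Under (G1)–(G3), there are $c,C>0$ depending only on $d,r,\beta,\Lambda$ such that the following holds for RCut, NCut and CCut and all $n\ge1$.*

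*(i) For every estimator $T$ there is an $f\in\mathcal F^\beta$ with*
$$\mathbb P_f\bigl(\operatorname{err}_f(T)>c\,\varepsilon_{n,m}\bigr)>1/3 .$$
*For RCut and NCut, $f$ can be chosen so that $\mathcal G_f$ has a unique optimal partition $\{S,S^c\}$.*

*(ii) For every $f\in\mathcal F^\beta$, $\ \mathbb E_f\operatorname{err}_f(\widehat T)\le C\varepsilon_{n,m}$.*

Without smoothness, the theorem shows that bias correction cannot improve the order of the empirical cut.

**Corollary 3.2.** *Assume (G1)–(G3) with $\beta=0$.*

*(i) For $0<\delta\le c$, the number of observations needed to guarantee relative error at most $\delta$ with probability $2/3$ has order $m/\delta^2$.*

*(ii) If $m\log m=o(n)$, then $\operatorname{err}_f(\mathrm{XC}(\mathcal G_n))=O_{\mathbb P}(\sqrt{m/n})$ uniformly over $\mathcal F^0$, and this order is optimal.*

### 3.2. Comparison with the limiting distribution

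For fixed $m$, Theorems 3.1 and 3.3 of Li, Munk and Suchan (2024) give
$$
\sqrt n\Bigl(\frac{\mathrm{XC}(\mathcal G_n)}{\mathrm{XC}(\mathcal G_f)}-1\Bigr)\xrightarrow{D}Z_{f,m}=\min_{S\text{ optimal}}(\log\mathrm{XC}_S)'_p(Z).\tag{3.1}
$$
Here $Z\sim\mathcal N(0,\operatorname{diag}(p)-pp^\top)$, and the prime denotes the directional derivative at $p=(p_i)$.

**Proposition 3.3.** *Under (G1) and (G2), $\operatorname{Var}(Z_{f,m})\le C\ell$, where $C$ depends only on $d,r,\Lambda$.*

Equal-tailed intervals built from the quantiles of (3.1) therefore have relative length $O(\sqrt{\ell/n})$. When $m\le n^{d/(2\beta+d)}$, the unavoidable error has order $\sqrt{\ell^d/n}$. For RCut and NCut, this discrepancy occurs even among densities for which (3.1) is a centred Gaussian.

### 3.3. The construction

We start from a density with a flat-bottomed valley that is tilted against the lattice. All sufficiently gentle deformations of a cut inside this valley sever the same number of edges. A slight lowering of the density on small *tiles* then decides which deformation is best.

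The tiles are organized in blocks of type 1 or type 0. A block consists of well separated layers of smaller blocks, whose types follow one of the two patterns below, with a random cyclic shift of the rows.

```
     type 1                type 0
0 0 0 0 0 0 0 0       1 0 0 0 1 0 0 0
1 1 1 1 1 1 1 1       0 1 0 0 0 1 0 0
0 0 0 0 0 0 0 0       0 0 1 0 0 0 1 0
0 0 0 0 0 0 0 0       0 0 0 1 0 0 0 1
```

In type 1, a cut can follow the marked layer at every scale. In type 0, changing layers often enough costs more than it gains. Each sub-block has the same marginal law in both patterns, so the statistical distance between the types is roughly squared from one scale to the next. The number of layers grows geometrically, which keeps a fixed fraction of the gap in cut value.

## 4. Extensions and consequences

### 4.1. A single density

The density in Theorem 3.1(i) depends on $n$, whereas a limit theorem concerns a fixed density. We therefore prove an individual lower bound, in the spirit of Birgé (1986).

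**Theorem 4.1.** *Assume (G1)–(G3) with $\ell=\ell_n\to\infty$, and put $m_n=\ell_n^d$. Consider RCut, NCut or CCut. For all estimators $(T_n)$ and all positive $a_n\to0$, there is an $f\in\mathcal F^\beta$, independent of $n$, with*
$$
\limsup_{n\to\infty}\ \mathbb P_f\bigl(\operatorname{err}_f(T_n)>a_n\varepsilon_{n,m_n}\bigr)\ge\tfrac12 .
$$
*If $\log m_n=o(\log n)$, then $f$ can be chosen in $C^\infty$.*

### 4.2. Confidence intervals

**Corollary 4.2.** *In the setting of Theorem 4.1, let $I_n$ be bounded random intervals with $\liminf_n\mathbb P_f(\mathrm{XC}(\mathcal G_f)\in I_n)>1/2$ for each $f\in\mathcal F^\beta$. Then, for some $f\in\mathcal F^\beta$, the relative length $|I_n|/\mathrm{XC}(\mathcal G_f)$ is not $O_{\mathbb P}(a_n\varepsilon_{n,m_n})$.*

*In particular, if $m_n\le n^{d/(2\beta+d)}$, the relative length cannot be $O_{\mathbb P}(\sqrt{\ell_n/n})$ for every $f\in\mathcal F^\beta$.*

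Only pointwise coverage is assumed here. The conclusion applies to every method of constructing intervals, including the bootstrap, and to arbitrarily slow refinement.

## 5. Conclusion and discussion

Under (G1)–(G3), refining the grid costs the full factor $\sqrt m$ until smoothness takes over. The precision of the fixed-grid limit law cannot be retained over the whole class by any estimator. This does not exclude limit theorems for special densities, or around a centring that cannot itself be estimated accurately.

Our constants are large and have not been optimized. Even $\ell$ is used to obtain an exactly balanced cut, and large $\Lambda$ to confine that cut to the valley. We have not treated neighbourhood radii $r$ that grow with $\ell$. Gentle deformations are then free only within a shrinking range of slopes, and the rate may change.

## A. Appendix

Write $q=d-1$. Constants $c,C$ may change from line to line and never depend on $n$ or $\ell$. Closed Euclidean balls are denoted by $B(x,\rho)$.

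### A.1. Regularity of optimal partitions

For a function $F$, let $F_i$ be its average over $D_i$. Let $\partial S$ be the set of edges cut by $S$ and $V_S$ the set of their endpoints. Put $\operatorname{cut}_F(S)=\sum_{\{i,j\}\in\partial S}F_iF_j$.

Let $\mu(S)=|S|/m$ for RCut, and $\mu(S)=\operatorname{vol}(S)/\operatorname{vol}(V)$ otherwise. Let $\operatorname{bal}(S)=2\min\{\mu(S),\mu(S^c)\}$ for CCut, and $\operatorname{bal}(S)=4\mu(S)\mu(S^c)$ otherwise. Then $\operatorname{bal}\le1$, with equality when $\mu(S)=1/2$, and
$$
\mathrm{XC}(\mathcal G_F)=\frac{\ell^q\,\Phi(F)}{m^2\,b_F},\qquad \Phi(F)=\ell^{-q}\min_S\frac{\operatorname{cut}_F(S)}{\operatorname{bal}(S)}.\tag{A.1}
$$
Here $b_F$ equals $m^2/4$, $\operatorname{vol}(V)^2/4$ or $\operatorname{vol}(V)/2$ for RCut, NCut or CCut, respectively.

For a discrete cube $Q\subset V$, let $e_S(Q)$ count the edges of $\partial S$ inside $Q$. The edge-isoperimetric inequality of Bollobás and Leader (1991) implies
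$$
e_S(Q)\ge\min\{|Q\cap S|,|Q\setminus S|\}^{1-1/d}.\tag{A.2}
$$

**Lemma A.1.** *Let $S$ be optimal for $F$ and let $x\in V_S$. Suppose that $\Phi(F)\,m\max_i\mu(\{i\})\le\kappa a^2$ for some $a>0$ and $\kappa\ge1$. The following holds with constants depending only on $d,r,\kappa$.*

*(i) If $0<\rho\le1$ and $a\le F_i\le\kappa a$ on $V\cap B(x,\rho)$, then $|V_S\cap B(x,\rho)|\ge c(\rho\ell)^q$.*

*(ii) If $a\le F_i\le\kappa a$ on $V$, then $|V_S\cap B(x,\rho)|\le C(\rho\ell)^q$ for all $\rho\ge1/\ell$.*

*Proof.* Every $S'\subset V$ satisfies $\operatorname{cut}_F(S')\ge\ell^q\Phi(F)\operatorname{bal}(S')$, with equality for $S$. Since $|\operatorname{bal}(S)-\operatorname{bal}(S')|\le4\mu(S\triangle S')$, we get
$$\operatorname{cut}_F(S)\le\operatorname{cut}_F(S')+4\kappa a^2|S\triangle S'|/\ell .$$

For $k\ge1$, let $Q_k$ be the discrete cube of side $2\lceil r\rceil k+1$ centred at $x$, shifted back into $V$ if necessary. Then $Q_{k+1}$ contains $Q_k$ and all its neighbours, and $Q_1$ meets both $S$ and $S^c$. Put $v_k=|S\cap Q_k|$ and take $S'=S\setminus Q_k$. This removes all cut edges inside $Q_k$, and every new cut edge has an endpoint in $S\cap(Q_{k+1}\setminus Q_k)$. Whenever $Q_{k+1}$ fits into $V$ and the bounds on $F_i$ hold on it, we obtain
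$$
e_S(Q_k)\le C(v_{k+1}-v_k)+Cv_k/\ell.\tag{A.3}
$$

(i) Let $1\le k\le c_0\rho\ell$ with $c_0$ small, so that $Q_{k+1}\subset B(x,\rho)$. Suppose that $v_k\le|Q_k|/2$. By (A.2), the left side of (A.3) is at least $v_k^{1-1/d}$. The last term is at most half of this, because $v_k^{1/d}\le Cc_0\ell$. Hence $v_{k+1}\ge v_k+cv_k^{1-1/d}$, and so $v_{k+1}^{1/d}\ge v_k^{1/d}+c$. If instead $v_k>|Q_k|/2$, then $v_{k+1}^{1/d}\ge(k+1)/2$.

By induction $v_k\ge(ck)^d$, and the same holds for $S^c$. Now (A.2) gives $e_S(Q_k)\ge ck^q$. Take $k=\lfloor c_0\rho\ell\rfloor$ and use that degrees are bounded. If this $k$ is zero, the claim follows from $x\in V_S$.

(ii) By (A.3), $e_S(Q_k)\le Ck^q$ whenever $Q_{k+1}$ fits into $V$. For larger radii, use $\operatorname{cut}_F(S)\le\ell^q\Phi(F)\le\kappa a^2\ell^q$. ∎

**Lemma A.2.** *Let $F$ and $F'$ take values in $[\Lambda^{-1},\Lambda]$, and let $S$ be optimal for $F$. Then $\Phi(F)\le C$, $\ \min\{|S|,|S^c|\}\ge cm$, $\ c\ell^q\le|V_S|\le C\ell^q$, and*
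$$
\log\frac{\mathrm{XC}(\mathcal G_{F'})}{\mathrm{XC}(\mathcal G_F)}\le\frac C{\ell^q}\sum_{i\in V_S}|F_i-F'_i|+\frac Cm\sum_{i\in V}|F_i-F'_i|.\tag{A.4}
$$

*Proof.* Testing with a half cube gives $\Phi(F)\le C$. With $k=\min\{|S|,|S^c|\}$, (A.2) yields $ck^{1-1/d}\le\operatorname{cut}_F(S)\le C\ell^qk/m$. Thus $k\ge cm$ and $|V_S|\asymp\ell^q$.

For both $F$ and $F'$, it follows that $\operatorname{cut}(S)\asymp\ell^q$ and that $\operatorname{vol}(S)$ and $\operatorname{vol}(S^c)$ have order $1/m$. Passing from $F$ to $F'$ changes the cut by at most $C\sum_{V_S}|F_i-F_i'|$, and each volume by at most $Cm^{-2}\sum_V|F_i-F_i'|$. Using $S$ as a competitor for $F'$ proves (A.4). ∎

### A.2. Proofs of the upper bounds

*Proof of Theorem 3.1(ii).* Let $Q$ range over the $\ell_*^d$ cubes used by the estimator. Let $\varphi_{Q,\nu}$ be the rescaled Legendre basis on $Q$, normalized by $\ell_*^d\int\varphi_{Q,\nu}^2=1$. These functions are uniformly bounded. With $P_n$ the empirical measure and $P$ the law of $X_1$, put
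$$\xi_Q=\ell_*^d\sum_\nu|(P_n-P)\varphi_{Q,\nu}|.$$
By (2.1), $\mathbb E\xi_Q\le C\varepsilon$.

If $\ell_*=\ell$, the histogram is unbiased for the $f_i$. Otherwise, Taylor's theorem bounds the pointwise bias by $C\ell_*^{-\beta}\le C\varepsilon$. Truncation does not increase the error, so in both cases
$$
|\hat f_i-f_i|\le C\varepsilon+C\sum_{Q\cap D_i\neq\emptyset}\xi_Q .
$$
We apply (A.4) to $(f,\hat f)$ and to $(\hat f,f)$. Its last term has expectation at most $C\varepsilon$.

For the other term, let $S$ be optimal for $f$ or for $\hat f$. By Lemmas A.1(i) and A.2, a $\rho$-separated subset of $V_S$ has at most $C\rho^{-q}$ points for $\rho\le1$. So $V_S$ meets at most $C2^{jq}$ dyadic cubes of side $2^{-j}$. Given these cubes, there are at most $\exp(C2^{jq})$ possibilities for the cubes it meets in the next generation.

Choose $j_*$ with $2^{-j_*}\le1/\ell_*<2^{1-j_*}$. Let $\mathcal A(S)$ consist of those $Q$ within sup-distance $1/\ell_*$ of a dyadic cube of generation $j_*$ that meets $V_S$. Since $q\ge1$, we have $\sum_{j\le j_*}2^{jq}\le C\ell_*^q$. Hence $\mathcal A(S)$ belongs to a deterministic collection $\mathfrak A$ of at most $\exp(C\ell_*^q)$ families, each containing at most $C\ell_*^q$ cubes.

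By Lemma A.1(ii), each $Q$ meets the cells of at most $C(\ell/\ell_*)^q$ vertices of $V_S$. Therefore
$$
\ell^{-q}\sum_{i\in V_S}|\hat f_i-f_i|\le C\varepsilon+C\ell_*\max_{\mathcal A\in\mathfrak A,\ \text{signs}}(P_n-P)\sum_{Q\in\mathcal A,\,\nu}\pm\varphi_{Q,\nu}.
$$
The maximum runs over at most $\exp(C\ell_*^q)$ functions, each bounded by $C$ and with second moment at most $C/\ell_*$.

For $M$ functions bounded by $b$ with second moments at most $v$, the expected maximum of $|P_n-P|$ is at most $C\sqrt{v\log(1+M)/n}+Cb\log(1+M)/n$ (van der Vaart, 1998, Lemma 19.33). The last term of the display thus has expectation at most $C(\sqrt{\ell_*^d/n}+\ell_*^d/n)\le C\varepsilon$.

We conclude that $\mathbb E|\log(\widehat T/\mathrm{XC}(\mathcal G_f))|\le C\varepsilon$. By (A.4) this logarithm is bounded, and the claim follows. ∎

*Proof of Proposition 3.3.* Let $S$ be optimal. By Lemma A.2, the partial derivatives of $\log\sum_{i\in S,j\in S^c}w_{ij}$ with respect to $p$ are $O(\ell)$ on $V_S$ and vanish elsewhere. Those of $\log\operatorname{vol}(S)$ and $\log\operatorname{vol}(S^c)$ are $O(1)$. Hence the right side of (3.1) is a $C\sqrt{m\ell}$-Lipschitz function of $Z$. The covariance of $Z$ is at most $(\Lambda/m)I$, so the Gaussian Poincaré inequality gives the claim. ∎

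### A.3. Cuts through a tilted valley

In Sections A.3 and A.4, constants depend only on $d$ and $r$.

Fix an even integer $K\ge r+1$ and put $\omega=(1,K,\dots,K^{d-1})$. Then $\omega\cdot v\ne0$ for all $v\in\mathbb Z^d$ with $0<|v|\le r$. Let $x^*=(0,\frac14,0,\dots,0)$. Using cutoff functions, choose a small $\bar\rho\in(0,\frac1{10})$ and a smooth odd function $\Theta(x)=x_1+\psi(x_2,\dots,x_d)$, with $|\psi|\le\frac18$, such that
$$
\Theta(x)=x_1+Kx_2\ \text{ if }|x_2|\le\bar\rho,\qquad \Theta(x)=\omega\cdot(x-x^*)\ \text{ if }x\in B(x^*,\bar\rho).
$$

Let $\eta>0$ be small and $H>1$ large, to be fixed below. Let $g$ be smooth, even and nondecreasing on $[0,\infty)$, with $g=1$ on $[-\eta,\eta]$ and $g=H$ outside $(-2\eta,2\eta)$. Put $\rho_0=\eta/(2|\omega|)$ and $\Omega_0=B(x^*,\rho_0)$. For $u$ supported in $\Omega_0$ with $0\le u\le\frac12$, define
$$
F^u(x)=g(\Theta(x))-u(x)-u(-x),\qquad f^u=F^u\Big/\int_D F^u .
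$$
The function $F^u$ is even and takes values in $[\frac12,H]$. Moreover, $F^0=1$ on $B(x^*,2\rho_0)$.

Put $A_\pm=\{i\in V:\pm\Theta(i)\ge3\eta\}$ and $S_0=\{i\in V:\Theta(i)\le0\}$. Call $S$ *separating* if $A_-\subset S\subset V\setminus A_+$.

**Lemma A.3.** *Let $R\subset V\setminus(A_-\cup A_+)$, and call an edge from $V\setminus(R\cup A_+)$ to $R$ an entrance. Suppose that the entrances extend through $R$ to edge-disjoint paths that end in $A_+$ and have nondecreasing weights. Then $\operatorname{cut}(S\setminus R)\le\operatorname{cut}(S)$ for every separating $S$. With $A_-$ in place of $A_+$, the conclusion is $\operatorname{cut}(S\cup R)\le\operatorname{cut}(S)$.*

*Proof.* Only edges touching $R$ are affected. Among these, $S\setminus R$ cuts exactly the entrances that start in $S$. The path of such an entrance ends outside $S$. So it contains an edge of $\partial S$, which touches $R$ and is at least as heavy. The second statement follows by taking complements. ∎

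We apply the lemma to paths along which $\Theta$ increases, within a region where $\Theta$ is affine and at least $-\eta$, and whose cells are unperturbed. The weights on such a path are nondecreasing, because the cells are translates of one another and $g$ is nondecreasing on $[-\eta,\infty)$.

**Lemma A.4.** *If $\eta$ is small, $H$ is large given $\eta$, and $\ell$ is large and even, then for all $u$ as above and all three cuts,*
$$
\Phi(F^u)=\ell^{-q}\min_{S\text{ separating}}\operatorname{cut}_{F^u}(S)\le C_0 .
$$

*Proof.* **Optimal sets separate.** In this part, constants do not depend on $\eta$ or $H$. We have $F^u\le H$ everywhere and $F^u=H$ where $|x_1|\ge\frac14$. Hence $m\max_i\mu(\{i\})\le C$ and $\operatorname{bal}(S_0)\ge c$. The set $S_0$ cuts at most $C\ell^q$ edges, each with $F^u_iF^u_j\le1$. So $\Phi(F^u)\le C_0$.

Let $S$ be optimal and suppose that $x\in V_S\cap A_\pm$. Then $F^u_i=H$ on $V\cap B(x,c\eta)$. Lemma A.1(i) with $a=H$ gives $\operatorname{cut}(S)\ge cH(\eta\ell)^q$. For large $H$ this contradicts $\operatorname{cut}(S)\le C_0\ell^q$. Thus $V_S$ avoids $A_\pm$.

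Each of $A_\pm$ is connected, as one sees by moving in direction $\pm e_1$ to a face of the cube. So each lies entirely in $S$ or in $S^c$. Suppose both lie on the same side, say in $S^c$. Then $|S|\le7\eta m$. On the other hand, (A.2) gives $\frac14|S|^{1-1/d}\le\operatorname{cut}(S)\le C|S|/\ell$, so $|S|\ge cm$. This is impossible for small $\eta$. Hence $S$ or $S^c$ is separating, and $\operatorname{bal}\le1$ proves the inequality "$\ge$".

**Some minimal separating set is exactly balanced.** Put
$$\Xi(x)=\Theta(x)-(|x_2|-\eta)_+,\qquad R=\{i\in V:\Xi(i)>0,\ \Theta(i)<3\eta\}.$$
The set $R$ lies in $\{|x_2|<4\eta,\ |x_1|<\frac14\}$, and $\Theta=x_1+Kx_2$ near it. Every edge vector $v/\ell$ satisfies $|v_1+Kv_2|\ge|v_2|$. So near $R$, the function $\Xi$ does not decrease along an edge on which $\Theta$ does not decrease. In particular, an entrance with vector $v/\ell$ has $v_1+Kv_2>0$.

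Continue this entrance by the steps $(v_1,v_2,-v_3,\dots,-v_d)/\ell$ and $v/\ell$ in alternation. The path stays in $V$, and it stays in $R$ until it reaches $A_+$. Each of its edges determines the preceding ones, so the paths are edge-disjoint.

By Lemma A.3 and symmetry, some minimal separating set $S$ avoids $R$ and contains $-R$. Since $K$ and $\ell$ are even, $\ell\,\Theta(i)\in\mathbb Z+\frac12$ on the strip $|x_2|\le\eta$. So $S$ agrees with $\{\Theta<0\}$ on this strip, and so does the minimal separating set $-S^c$.

No edge jumps over the strip. Exchanging the halves $\{x_2<0\}$ of $S$ and $-S^c$ therefore gives two separating sets with the same total cut, and both must be minimal. Either of them, say $S'$, satisfies $-S'=V\setminus S'$. Thus $\operatorname{bal}(S')=1$, which proves "$\le$". ∎

Near $x^*$ we use orthonormal coordinates $(y,z)\in\mathbb R^q\times\mathbb R$, centred at $x^*$, with $z=\Theta/|\omega|$. The words *up* and *vertical* refer to $z$. Fix $\gamma\in(0,\frac12)$ such that
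$$
|\omega\cdot v|\ge2\gamma|\omega|\,|v|\qquad\text{for all }v\in\mathbb Z^d,\ |v|\le r.\tag{A.5}
$$
Then $z-\zeta(y)$ increases along upward edges for every $\gamma$-Lipschitz function $\zeta$. A cut edge is *backward* if its upper endpoint lies in $S$, and *forward* otherwise.

A *site* is a closed ball $\Omega\subset\Omega_0$ centred on $\{z=0\}$. If its radius is $\rho$, its *core* is the concentric ball of radius $\gamma\rho/4$. A *perturbation on $\Omega$* is a smooth function $u$ supported in the core, with $0\le u\le\frac12$. Its *gain* is
$$
\Gamma_\Omega(u)=\ell^{-q}\max_{S\triangle S_0\subset\Omega}\Bigl\{\sum_{\{i,j\}\in\partial S}(u_i+u_j-u_iu_j)-2\operatorname{back}(S)\Bigr\},\tag{A.6}
$$
where $\operatorname{back}(S)$ counts the backward edges touching $\Omega$.

**Lemma A.5.** *Let $\eta$ be small. Let $u=\sum_ju^{(j)}$ be a finite sum of perturbations on disjoint sites $\Omega_j$. For all even $\ell$ beyond a bound depending only on the sites,*
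$$\Phi(F^u)=\Phi(F^0)-2\sum_j\Gamma_{\Omega_j}(u^{(j)}).$$

*Proof.* Let $\Omega_j$ have centre $(y_j,0)$ and radius $\rho_j$. The function
$$\zeta(y)=\gamma(|y|-2\rho_0)_++\gamma\sum_j(\rho_j-|y-y_j|)_+$$
is $\gamma$-Lipschitz, since its terms have disjoint supports. Within $V\cap B(x^*,\bar\rho)$, put
$$R_+=\{z>\zeta(y),\ \Theta<3\eta\},\qquad R_-=\{z\le-\zeta(y),\ \Theta>-3\eta\}.$$
Both sets lie within distance $C\eta<\bar\rho/2$ of $x^*$.

By (A.5), every entrance of $R_+$ points upward, and its straight continuation stays in $R_+$ until it reaches $A_+$. These paths are edge-disjoint. On the $j$-th core we have $|z|\le\zeta(y)-\gamma\rho_j/4$, so for large $\ell$ the cells of the paths are unperturbed. The same holds for $R_-$ with downward paths.

By Lemma A.3, the minimum in Lemma A.4 may thus be restricted to sets that agree with $S_0$ on $B(x^*,2\rho_0)\setminus\bigcup_j\Omega_j$. For large $\ell$, it then splits into independent minimizations over the sites and over the exterior of $B(x^*,2\rho_0)$.

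Every vertex of a site has equally many upper and lower neighbours. Changing its side therefore preserves the number of forward edges minus the number of backward edges. So a set $S$ with $S\triangle S_0\subset\Omega_j$ cuts exactly $2\operatorname{back}(S)$ more edges than $S_0$. An edge $\{i,i'\}$ touching $\Omega_j$ contributes $(1-u_i)(1-u_{i'})$ to the cut.

It follows that subtracting $u$ near $x^*$ lowers the minimum by $\ell^q\sum_j\Gamma_{\Omega_j}(u^{(j)})$, whatever the perturbation near $-x^*$ is. By the symmetry $S\mapsto-S^c$, the mirror image lowers it by the same amount. ∎

We now fix $\eta$ and $H$ so that Lemmas A.4 and A.5 hold.

### A.4. The recursive blocks

Let $N\ge6/\gamma^2$ be an integer and put $N_k=2^kN$. A *block of level $k$* is a translate of $[0,L_k]^q\times[-W_k,W_k]$ in the coordinates $(y,z)$. Its *base* is its projection onto the $y$-coordinates. Blocks of level 0 are called *tiles* and have $L_0=4$, $W_0=2$.

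A block of level $k+1$ contains $N_k$ horizontal layers. Each layer is a cubic array of $(N_k^3)^q$ blocks of level $k$, and all arrays lie over the same base. Gaps of height $N_kL_k/\gamma$ separate the layers from one another and from the top and bottom. A margin of width $W_{k+1}/\gamma$ surrounds the common base. Thus
$$
2W_{k+1}=2N_kW_k+(N_k+1)N_kL_k/\gamma,\qquad L_{k+1}=N_k^3L_k+2W_{k+1}/\gamma .
$$
Since $2W_k\le L_k$, we get $2W_{k+1}\le2N_k^2L_k/\gamma$ and $L_{k+1}\le N_k^3L_k\bigl(1+2/(\gamma^2N_k)\bigr)$. With $\sum_k1/N_k=2/N$, this gives
$$
L_k\le8\prod_{j<k}N_j^3,\qquad L_{k+1}\le2N_k^3L_k,\qquad 2W_k\le2^{-k}L_k.\tag{A.7}
$$

Each block has a type $\theta\in\{0,1\}$, and tiles of type 1 are *active*. To fill a block of level $k+1$, draw $s$ uniformly from $\mathbb Z/N_k\mathbb Z$. Consider a sub-block in layer $a$ whose position in the array has first index $b$.

- If $\theta=1$, the sub-block has type 1 exactly when $a\equiv s \pmod{N_k}$.
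- If $\theta=0$, the sub-block has type 1 exactly when $a+b\equiv s\pmod{N_k}$.

Given their types, the sub-blocks are filled independently. In both cases, each sub-block has type 1 with probability $1/N_k$, and exactly $N_k^{3q}$ of them do. In particular, at every level $k\ge1$ the number of active tiles is deterministic and the same for both types.

To bound the gain in type 0 we use a flow, as in the easy direction of max-flow/min-cut duality. A *stream* in a block consists of a Borel subset $E$ of the base and a measurable family of curves $z\mapsto(c_y(z),z)$, $y\in E$. The curves run inside the block from bottom to top and satisfy the following.

- **(S1)** Each $c_y$ is $\gamma$-Lipschitz and starts at $y$.
- **(S2)** For every $z$, the image of Lebesgue measure on $E$ under $y\mapsto c_y(z)$ has density at most 3. At the top, it is again Lebesgue measure on $E$.
- **(S3)** For each active tile, the curves that cross it vertically induce at least Lebesgue measure on its base.

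**Lemma A.6.** *(i) Every realization of a type 1 block of level $k$ contains the graph of a $\gamma$-Lipschitz function on its base that vanishes on the boundary. This graph contains the horizontal midplanes of at least $(L_k/8)^q$ active tiles.*

*(ii) There is a deterministic set $E_k$, with $|E_k|\le L_k^q\sum_{j<k}N_j^{-1}\le2L_k^q/N$, such that every realization of a type 0 block of level $k$ carries a stream with $E=E_k$.*

*Proof.* (i) At level 0, take the zero function. At level $k+1$, join the graphs in the sub-blocks of layer $s$, which all have type 1. On the boundaries of their bases, these graphs all have the mid-height $z_s$ of that layer. In the margin, use $z_s\gamma/W_{k+1}$ times the distance to the boundary of the base. The resulting function is continuous and piecewise $\gamma$-Lipschitz, hence $\gamma$-Lipschitz. At level $k$ it passes through $\prod_{j<k}N_j^{3q}$ active tiles, and (A.7) gives the bound.

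(ii) Take $E_0=\emptyset$. In a block of level $k+1$, define for each residue $b$ a subset $P_b$ of the common base. It consists of the full bases at positions with first index congruent to $b$, together with the copies of $E_k$ at all other positions. Put $E_{k+1}=P_0$, which has the required measure.

In layer $a$, use all vertical lines in the sub-blocks of type 1, and the streams given by induction in the others. These curves enter and leave the layer with Lebesgue measure on $P_{s-a}$.

It remains to carry one set $P_b$ to another set $P_{b'}$ across each gap. Divide the array into runs of $N_k$ consecutive positions along the first index. In each run, exchange the bases with indices $b$ and $b'$ at constant speed, and leave the others in place. The displacement is at most $N_kL_k$, so the curves are $\gamma$-Lipschitz. Only three velocities occur, so the density is at most 3. Concatenation gives a stream from $P_0$ to $P_0$. ∎

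We now place blocks in a site $\Omega$ of radius $\rho$. Put $\sigma=\gamma\rho/(4d)$. Given $0<h\le\sigma/L_1$, let $k$ be maximal with $hL_k\le\sigma$. Take a cubic array of $\lfloor\sigma/(hL_k)\rfloor^q$ independent blocks of level $k$ and type $\theta$, scaled by $h$. Centre it in $\Omega$, with all midplanes in $\{z=0\}$. Its base has side between $\sigma/2$ and $\sigma$, and its height is at most $2^{-k}\sigma$, so it lies in the core.

Fix a smooth function $\chi$ with $\mathbb 1_{B(0,1/2)}\le\chi\le\mathbb 1_{B(0,1)}$. For $0<\alpha\le\frac12$, define the random perturbation
$$
U^\theta(x)=\alpha\sum_{x'}\chi\bigl((x-x')/h\bigr),
$$
where $x'$ ranges over the centres of the active tiles. The summands have disjoint supports.

**Lemma A.7.** *There are constants $N$, $C_1\ge1$ and $\alpha_0,c_1>0$ such that, if $h\ell\ge C_1$ and $\alpha\le\alpha_0$, all realizations satisfy*
$$\Gamma_\Omega(U^1)\ge2c_1\alpha\sigma^q,\qquad\Gamma_\Omega(U^0)\le c_1\alpha\sigma^q .$$

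*Proof.* The constants $c,C$ in this proof do not depend on $N$.

**Type 1.** Join the scaled functions from Lemma A.6(i) and extend them by zero to a function $\phi$. Replace $S_0$ by $\{z\le\phi(y)\}$ inside $\Omega$. By (A.5), this set has no backward edges. The graph of $\phi$ bisects at least $(\sigma/(16h))^q$ active tiles. In each of them it cuts at least $c(h\ell)^q$ edges parallel to $e_1$ whose cells lie in $\{U^1=\alpha\}$. Each such edge contributes at least $\alpha$ to (A.6). This proves the first bound, with $c_1$ independent of $N$.

**Type 0.** Let $S\triangle S_0\subset\Omega$. Call a nearest-neighbour edge *active* if both its cells lie in one active tile, and let $A(S)$ count the active edges in $\partial S$. Suppose that $\{i,j\}\in\partial S$ and $U^0_i+U^0_j>0$. A shortest lattice path from $i$ to $j$ contains a cut edge. This edge is active when $C_1$ is large, because each bump has distance at least $h$ from the boundary of its tile. Each active edge arises from boundedly many pairs $\{i,j\}$. So the sum in (A.6) is at most $C\alpha A(S)$.

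Take the scaled streams of all blocks in the array. Their total measure is at most $2\sigma^q/N$. By (S1), (A.5) and the positivity of $\omega$, every Cartesian coordinate increases strictly along every curve. The cells visited by a curve thus form an upward nearest-neighbour path, where simultaneous changes of coordinates are performed in order of their index. All edges of these paths touch $\Omega$.

Let $\pi(e)$ be the measure of the curves whose path uses the edge $e$. Any such curve is within $C/\ell$ of $e$ at the height in the array nearest to the midpoint of $e$. So (S2) gives $\pi(e)\le C\ell^{-q}$. If $e$ is active, then (S3) gives $\pi(e)\ge2\gamma\ell^{-q}$, because by (A.5) the face between its two cells has a vertical projection of at least this area.

Forward and backward edges alternate along an upward path. The number of cut edges on a path is therefore at most one plus twice the number of its backward edges. Integrating over the curves yields
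$$
2\gamma\ell^{-q}A(S)\le2\sigma^q/N+C\ell^{-q}\operatorname{back}(S).
$$
The value of $S$ in (A.6) is thus at most
$$C\alpha\sigma^q/N+(C\alpha-2)\,\ell^{-q}\operatorname{back}(S).$$
Choose $\alpha_0\le\min\{\frac12,2/C\}$ and $N\ge C/c_1$. ∎

From now on $N$ is fixed. Let $w$ be a fixed finite sum of perturbations on disjoint sites that are also disjoint from $\Omega$. Let $\mathbb Q_\theta$ be the law of a sample of size $n$ from $f^{w+U^\theta}$, averaged over $U^\theta$.

**Lemma A.8.** *There is a constant $c_2>0$ such that $\alpha^2nh^d\le c_2$ implies $\|\mathbb Q_1-\mathbb Q_0\|_1\le2^d\,2^{-2^k}$.*

*Proof.* The number of active tiles is deterministic. So $\int F^{w+U^\theta}$ is the same for all realizations and both types, and it is at least $\frac12$.

First observe a Poisson process with intensity $2nf^{w+U^\theta}$. Its law outside the tiles and their mirror images is fixed. For a block of level $j$ and type $\theta$, let $\mathsf P_j^\theta$ be the averaged law of the process on its tiles and their mirror images. Up to translation, this law does not depend on the position of the block. Put $\Delta_j=\|\mathsf P_j^1-\mathsf P_j^0\|_1$.

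An inactive tile has constant intensity at most $4n$. The formula for the $\chi^2$-divergence between Poisson processes gives
$$\Delta_0^2\le\exp\bigl(8n\alpha^2(2h)^d\bigr)-1 .$$
Put $J=N^{3q+1}$, and choose $c_2$ so small that $\Delta_0\le J^{-4}/2$.

A block of level $j+1$ has $J_j=N_j^{3q+1}\le J^{j+1}$ sub-blocks. If $\theta_1,\dots,\theta_{J_j}$ are their types, then
$$
\mathsf P_{j+1}^\theta=\mathbb E_\theta\bigotimes_{\nu=1}^{J_j}\bigl(\mathsf P_j^0+\theta_\nu(\mathsf P_j^1-\mathsf P_j^0)\bigr).
$$
Expand the product. The term with differences at the positions in $I$ has norm $\Delta_j^{|I|}$ and coefficient $\mathbb E_\theta\prod_{\nu\in I}\theta_\nu\in[0,1]$. For $|I|\le1$, this coefficient does not depend on $\theta$. Hence, whenever $J_j\Delta_j\le1$,
$$
\Delta_{j+1}\le\sum_{i\ge2}\binom{J_j}{i}\Delta_j^i\le(J_j\Delta_j)^2 .
$$
Induction gives $\Delta_j\le J^{-2j-4}\,2^{-2^j}$.

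By (A.7) and the maximality of $k$, the array has at most $2^qJ_k$ blocks. The two Poisson mixtures are therefore at distance at most $2^q2^{-2^k}$. The number of points is Poisson with mean $2n$, independently of $U^\theta$, and is at least $n$ with probability at least $\frac12$. Conditioning on this event at most doubles the distance. Retaining $n$ of the points at random then yields $\mathbb Q_\theta$. ∎

### A.5. Proofs of the lower bounds

**Proposition A.9.** *There are $\lambda_0\in(0,1]$ and $c_3>0$, depending only on $d,r$, with the following property. Let $\Omega$, $\sigma$ and $w$ be as above, let $0<\lambda\le\lambda_0$, and let $\tau>0$. Suppose that $\ell_*$ exceeds a bound depending only on the sites and on $\tau$. Then for every estimator $T$ there is a perturbation $u$ on $\Omega$ such that $f=f^{w+u}$ satisfies*
$$
\mathbb P_f\bigl(\operatorname{err}_f(T)>c_3\lambda\sigma^q\varepsilon\bigr)>\tfrac12-\tau .
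$$
*Moreover, $\|u\|_\infty\le\lambda$ and $\|u\|_{C^s}\le C_s\lambda\varepsilon\ell_*^s$ for all $s\ge0$.*

*Proof.* Take $h=C_1/\ell_*$ and $\alpha=\lambda\varepsilon$. The norm bounds then hold for all realizations of $U^\theta$. By (2.1), Lemmas A.7 and A.8 apply if $\lambda_0$ is small. Also, $k\to\infty$ as $\ell_*\to\infty$.

For any two realizations, Lemmas A.5 and A.7 give
$$\Phi(F^{w+U^0})-\Phi(F^{w+U^1})\ge2c_1\alpha\sigma^q .$$
The two functions have the same integral, so normalizing them multiplies both cut values by the same factor. The perturbation $U^\theta$ changes $\log b_F$ in (A.1) by at most $C\int U^\theta\le C\alpha\sigma^d2^{-k}$. Since $\Phi\le C_0$, we obtain for large $k$
$$
\log\mathrm{XC}(\mathcal G_{f^{w+U^0}})-\log\mathrm{XC}(\mathcal G_{f^{w+U^1}})\ge\frac{2c_1}{C_0}\alpha\sigma^q-C\alpha\sigma^d2^{-k}\ge5\delta,
$$
where $\delta=c_3\alpha\sigma^q\le\frac12$ and $c_3$ is a small constant.

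If $\operatorname{err}_f(T)\le\delta$, then $|\log T-\log\mathrm{XC}(\mathcal G_f)|\le2\delta$. On this event, comparing $T$ with a fixed threshold recovers $\theta$. For uniformly distributed $\theta$, every test errs with probability at least $\frac12-\frac14\|\mathbb Q_1-\mathbb Q_0\|_1$. By Lemma A.8, this exceeds $\frac12-\tau$ for large $k$. Some realization $u$ therefore has the stated property. ∎

We also use the following continuity property. For fixed $n$, $\ell$, $T$ and $\delta$, the map
$$
f\mapsto\mathbb P_f(\operatorname{err}_f(T)>\delta)\tag{A.8}
$$
is lower semicontinuous in the supremum norm on positive densities. Indeed, the law of the sample is continuous in total variation and $\mathrm{XC}(\mathcal G_f)$ is continuous. The inequality is strict, so Fatou's lemma applies.

*Proof of Theorem 3.1(i).* Apply Proposition A.9 with $\Omega=\Omega_0$, $w=0$, $\lambda=\lambda_0$ and $\tau=\frac16$. By (2.1), $\|u\|_{C^\beta}\le C_\beta$. So $f^u$ satisfies the constraints of $\mathcal F^\beta$ strictly if $\Lambda_0$ is large. This proves the probability bound for $\ell\ge\ell_0$ and $n\ge n_0$, with a constant $n_0$. For $n<n_0$, regard $T$ as a function of $n_0$ observations and use $\varepsilon_{n_0,m}\ge n_0^{-1/2}\varepsilon_{n,m}$.

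For uniqueness, note that distinct partitions of a connected graph have distinct sets of cut edges. Suppose that $\{i,j\}$ is cut by $S$ but not by $S'$. Set $p_i=p_j=1$ and let all other entries of $p$ tend to zero. For RCut, $\mathrm{XC}_{S'}\to0$, while $\mathrm{XC}_S$ has a positive limit. For NCut, $\mathrm{XC}_S\to1$, while
$$\mathrm{XC}_{S'}\le1/\max\{\operatorname{vol}(S'),\operatorname{vol}(V\setminus S')\}\to\tfrac12 .$$
In both cases $\mathrm{XC}_S-\mathrm{XC}_{S'}$ is a nonzero homogeneous rational function of $p$, so ties are nowhere dense. Adding arbitrarily small smooth bumps inside the cells and renormalizing removes all ties. By (A.8), the probability bound persists. ∎

*Proof of Corollary 3.2.* Part (i) follows from Theorem 3.1 and Markov's inequality. For (ii), Chernoff's bound shows that the histogram lies in $[(2\Lambda)^{-1},2\Lambda]$ with probability tending to one, uniformly in $f$. On this event, $\mathrm{XC}(\mathcal G_n)$ equals the estimator $\widehat T$ defined with $2\Lambda$ in place of $\Lambda$. Now apply Theorem 3.1. ∎

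*Proof of Theorem 4.1.* Fix disjoint sites $\Omega_1,\Omega_2,\dots$ with associated lengths $\sigma_j$. We choose perturbations $u^{(j)}$, sample sizes $n_j$ and tolerances $t_j>0$ inductively.

At step $j$, put
$$w=\sum_{i<j}u^{(i)},\qquad \lambda_j=\min\{\lambda_0,2^{-j},t_1,\dots,t_{j-1}\}.$$
Choose $n_j$ larger than its predecessors, and so large that $a_{n_j}\le c_3\lambda_j\sigma_j^q$ and that Proposition A.9 applies with $\tau=1/j$. This is possible because $a_n\to0$ and $\ell_*\to\infty$. We obtain a perturbation $u^{(j)}$ such that $f=f^{w+u^{(j)}}$ satisfies
$$
\mathbb P_f\bigl(\operatorname{err}_f(T_{n_j})>a_{n_j}\varepsilon_{n_j,m_{n_j}}\bigr)>\tfrac12-\tfrac1j.\tag{A.9}
$$
By (A.8), choose $t_j$ so that (A.9) persists when $w+u^{(j)}$ changes by at most $t_j$ in supremum norm.

Let $u=\sum_ju^{(j)}$. The supports are disjoint, so $\|\sum_{i>j}u^{(i)}\|_\infty\le t_j$. Hence $f^u$ satisfies (A.9) for every $j$. Moreover, $\|u\|_{C^\beta}\le C_\beta\sum_j2^{-j}=C_\beta$, so $f^u\in\mathcal F^\beta$.

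If $\log m_n=o(\log n)$, then $\varepsilon_{n,m_n}\ell_n^j\to0$ for each $j$. We may then also choose $n_j$ so large that $\|u^{(j)}\|_{C^j}\le2^{-j}$, which makes $f^u$ infinitely differentiable. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 to the midpoints $T_n$ of $I_n$, with $\sqrt{a_n}$ in place of $a_n$. Suppose the relative length were $O_{\mathbb P}(a_n\varepsilon_{n,m_n})$ at the resulting $f$. Then coverage would imply
$$\limsup_n\mathbb P_f\bigl(\operatorname{err}_f(T_n)>\sqrt{a_n}\,\varepsilon_{n,m_n}\bigr)<\tfrac12,$$
a contradiction. For the last claim, take $a_n=\ell_n^{-q/2}$. ∎
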